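# On the approximability of maximum flow under proportional delay constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of sending as much flow as possible along prescribed paths of a network in which the delay of a link is proportional to its load. Each path has a delay bound, enforced only if the path carries flow. Bonami, Mazauric and Vaxès gave a Polynomial Time Approximation Scheme when the intersection graph of the paths has bounded treewidth and the amounts that the paths can carry alone are within a constant factor of one another.

We first show that, with a common delay bound and no capacities, the problem can be solved exactly in polynomial time on every network. We then determine the best ratio achievable in polynomial time without capacities, unless P = NP, for every fixed set of delay bounds. If the bounds differ by a factor of at most $\Lambda$, this threshold is $1+\frac14\ln\Lambda$. With capacities and a common bound, the threshold is $5/4$. We finally give a Fully Polynomial Time Approximation Scheme for arbitrary capacities and bounds, assuming only bounded treewidth.

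**Keywords:** Maximum flow, on-off delay constraints, convex quadratic programming, semidefinite programming, bounded treewidth, hardness of approximation.

## 1 Introduction

Fractional multicommodity flow problems are linear programs as long as their only constraints are capacities and demands. Quality of Service guarantees change this. The delay of a link grows with its load, and an operator has to bound the end to end delay of the paths in use, while idle paths may be arbitrarily slow. The set of flows meeting these on-off constraints is not convex in general.

Several delay models have been considered. For delays that depend on both load and capacity, Ben-Ameur and Ouorou [4] proved that feasibility is NP-complete. Ben-Ameur, Beraud-Sudreau, Kerivin and Martin [3] recently obtained strong NP-hardness and a conic relaxation for concurrent flows with M/M/1 delays. Liu, Zeng and Chen [15] treat constant link delays. Correa, Schulz and Stier-Moses [7] minimize the largest delay of a used path and compare the optimum with traffic equilibria.

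Bonami, Mazauric and Vaxès [6] studied the maximum total flow under proportional delays. Their basic problem has a common delay bound and no capacities. For it they obtain a ratio equal to the largest number of edges of a path, and a ratio of 2 when the network is a path. Their main result [6, Theorem 2] is a Polynomial Time Approximation Scheme (PTAS) under the two hypotheses recalled in the abstract, which they extend to capacities and individual bounds. To our knowledge these are the best guarantees to date; see also the account in [3]. They ask whether the problem is polynomial on paths or for bounded treewidth, and whether it belongs to APX.

In this paper we answer these questions, and we replace their PTAS by stronger algorithms for both the basic and the extended problem. The model is given in Section 1.1, two small instances in Section 1.2, and two tools in Section 1.3. Section 1.4 lists the results.

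### 1.1 Problem formulation and model

The network is a graph $G$ with edge set $E$. Each edge $e$ has a coefficient $\alpha_e\ge0$ and a capacity $c_e\in(0,\infty]$. There are $m$ connections. Connection $i$ has a path $P_i$, viewed as a set of edges, and a delay bound $\lambda_i>0$. All finite data are rational. An instance is *uncapacitated* if all capacities are infinite.

Let $B$ be the matrix with entries $\beta_{i,j}=\sum_{e\in P_i\cap P_j}\alpha_e$. We assume $\beta_{i,i}>0$ for all $i$. For $x\in\mathbb R^m$, the loads, the delays and the value are
$$f_e(x)=\sum_{i:\,e\in P_i}x_i,\qquad d_i(x)=\sum_{e\in P_i}\alpha_ef_e(x)=(Bx)_i,\qquad |x|=\sum_i x_i .$$
Since $x^TBx=\sum_e\alpha_ef_e(x)^2$, the matrix $B$ is positive semidefinite. The Maximum Flow under Delay Constraint problem (MFDC) is
$$\begin{cases}\text{Max}&|x|\\ &d_i(x)\le\lambda_i&\text{for all } i \text{ with } x_i>0\\ &f_e(x)\le c_e& e\in E\\ &x\ge0.\end{cases}$$
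Its solutions are called *admissible*, and its optimum is denoted OPT. An $r$-approximation algorithm returns an admissible flow of value at least $\mathrm{OPT}/r$.

Connection $i$ alone can carry $w_i=\min\{\lambda_i/\beta_{i,i},\ \min_{e\in P_i}c_e\}$. Thus $w_i\le\mathrm{OPT}$, and $x_i\le w_i$ for every admissible $x$.

Let $L=\{\ell_1<\dots<\ell_k\}$ be the set of distinct delay bounds and let $\Lambda=\ell_k/\ell_1$. Define
$$\rho(L)=1+\sum_{j=2}^k\frac{\sqrt{\ell_j}-\sqrt{\ell_{j-1}}}{\sqrt{\ell_j}+\sqrt{\ell_{j-1}}}=1+\sum_{j=2}^k\tanh\Big(\frac14\ln\frac{\ell_j}{\ell_{j-1}}\Big).\tag{1}$$
Then $\rho(L)\le\min\{k,\ 1+\frac14\ln\Lambda\}$. Moreover, $\rho(L)$ tends to $1+\frac14\ln\Lambda$ as $L$ becomes dense in $[1,\Lambda]$. We write $s_+=\max\{s,0\}$ and $[n]=\{1,\dots,n\}$.

### 1.2 Example

The instance of [6, Section 1.2] has three connections with bound 1, no capacities, and
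$$B=\begin{pmatrix}3&2&0\\2&4&1\\0&1&2\end{pmatrix}.$$
The flow $(1/3,0,1/2)$ has delays $(1,7/6,1)$. Its used paths meet the bound exactly, and its idle path is no faster. We shall see that these two properties certify optimality.

Our second example is the *nested instance* of a set $L$. The network is an uncapacitated path with edges $1,\dots,k$, where $\alpha_e=\ell_e-\ell_{e-1}$ and $\ell_0=0$. Connection $i$ uses the first $i$ edges and has bound $\ell_i$, so $\beta_{i,j}=\min\{\ell_i,\ell_j\}$. If $i$ is the smallest index with $x_i>0$, then $d_i(x)=\ell_i|x|$. Hence $\mathrm{OPT}=1$.

Now take $L=\{1,4\}$, and imagine that edge 1 is split into two private channels of widths $2/3$ and $1/3$, that is, with coefficients $3/2$ and $3$. Both connections could then carry $2/3$, for a total of $4/3=\rho(L)$. Section 5 turns this gain into a hardness result.

### 1.3 Preliminaries

Our first tool is the equilibrium potential of Beckmann, McGuire and Winsten [2]. For a vector $b\in\mathbb Q^m$ and a vector $y\ge0$ with rational or infinite entries, consider
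$$QP(b,y):\qquad \max\{\,2b^Tx-x^TBx\ :\ 0\le x\le y\,\}.$$
We write $QP(b)$ when all $y_i$ are infinite.

**Lemma 1** *An optimal solution $x$ of $QP(b,y)$ exists and can be computed in polynomial time. It satisfies $d_i(x)\le b_i$ if $x_i>0$, and $d_i(x)\ge b_i$ if $x_i<y_i$.*

**Proof.** For $x\ge0$ we have $x^TBx\ge\sum_i\beta_{i,i}x_i^2$, so the maximum is attained. Convex quadratic programs with rational data can be solved exactly in polynomial time [14]. The partial derivative of the objective in $x_i$ is $2(b_i-d_i(x))$, which gives the two conditions. □

Our second tool is a convex consequence of the on-off constraints.

**Lemma 2** *Every admissible flow $y$ satisfies*
$$\sum_{i=1}^m\frac{y_i}{\lambda_i}\,d_i(z)^2\ \le\ z^TBz\qquad\text{for all }z\in\mathbb R^m.\tag{2}$$

**Proof.** Suppose $y_i>0$. Then $f_e(y)>0$ for all $e\in P_i$, and $d_i(y)\le\lambda_i$. By the Cauchy–Schwarz inequality,
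$$d_i(z)^2\le\Big(\sum_{e\in P_i}\alpha_ef_e(y)\Big)\Big(\sum_{e\in P_i}\alpha_e\frac{f_e(z)^2}{f_e(y)}\Big)\le\lambda_i\sum_{e\in P_i}\alpha_e\frac{f_e(z)^2}{f_e(y)}.$$
Multiply by $y_i/\lambda_i$ and sum over these $i$. The right side becomes $\sum_{e:f_e(y)>0}\alpha_ef_e(z)^2\le z^TBz$. □

### 1.4 Contributions

- In Section 2 we consider uncapacitated instances on arbitrary networks. With a common bound, MFDC can be solved exactly in polynomial time (Theorem 1). For the basic problem, this removes the error and both hypotheses from [6, Theorem 2], and it settles the first five questions of [6, Section 6]. With individual bounds we obtain the ratio $(1+\varepsilon)\rho(L)$ (Theorem 2).

- In Section 3 we allow capacities, still on arbitrary networks. We obtain the ratio $(1+\varepsilon)(1+\Lambda/4)$ (Theorem 3), and a ratio $O(\log\Lambda)$ for $\Lambda\ge2$ (Corollary 1).

- In Section 4 we give a Fully Polynomial Time Approximation Scheme (FPTAS) for arbitrary capacities and bounds when the path–edge incidence graph has bounded treewidth (Theorem 4). This hypothesis is weaker than the treewidth hypothesis of [6], and no assumption on the $w_i$ is needed.

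- In Section 5 we prove matching lower bounds, unless P = NP. The constant $\rho(L)$ is optimal for every $L$, and the constant $1+\Lambda/4$ is optimal for $\Lambda\le2$ (Theorem 5). In particular, MFDC with individual bounds is not in APX. The FPTAS cannot be replaced by an exact polynomial algorithm (Proposition 1).

The NP-hardness proof in [6] uses capacities and individual bounds, so it is consistent with Theorem 1.

Several ideas come from earlier work. Theorem 1 is a short application of a classical phenomenon: under proportional delays, equilibria minimize the total delay (Dafermos and Sparrow [9]). Inequality (2) is analogous to the spectral radius conditions of wireless power control, and the square roots in Section 2 recall the power assignment of [10]. Turning a relaxation gap into hardness is in the spirit of Raghavendra [18]. Our gadget is related to Feige's partition systems [11], which Paccagnan and Gairing [17] used for congestion games.

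## 2 Exact and approximation algorithms using quadratic programming

All instances in this section are uncapacitated.

**Theorem 1** *Uncapacitated MFDC with a common delay bound can be solved exactly in polynomial time.*

**Proof.** Let $\lambda$ be the bound and let $x$ solve $QP(\lambda\mathbf 1)$. By Lemma 1, $d_i(x)\ge\lambda$ for all $i$, with equality when $x_i>0$. So $x$ is admissible and $x^TBx=\lambda|x|$. For any admissible $y$, Lemma 2 gives
$$\lambda|y|\le\sum_i\frac{y_i}{\lambda}d_i(x)^2\le x^TBx=\lambda|x|.\qquad\square$$

For individual bounds, put $h_i=\sqrt{\lambda_i}$ and $g_j=\sqrt{\ell_j}$. We assume for the moment that these numbers are rational. The value of $QP(h)$ will be our upper bound on OPT. To find a good flow, we lower all entries of $h$ at the same speed and rescale the equilibria met along the way.

For $\tau\ge0$, let $u(\tau)$ be an optimal solution of $QP(h-\tau\mathbf 1)$ and let $q(\tau)$ be its objective value. Define the nonincreasing function
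$$\sigma(\tau)=\max_{j\in[k]}s_j(\tau),\qquad\text{where } s_j(\tau)=\frac{(g_j-\tau)_+}{g_j^2}.$$

**Lemma 3** *The following statements hold.*

1. *$q(0)\ge\mathrm{OPT}$, and $q(\tau)=0$ for $\tau\ge g_k$.*
2. *$q(\tau)-q(\tau')\le2(\tau'-\tau)\,|u(\tau)|$ for $\tau\le\tau'$.*
3. *The flow $u(\tau)/\sigma(\tau)$ is admissible for $\tau<g_k$.*

**Proof.** Let $u=u(0)$. By Lemma 1, $d_i(u)\ge h_i$ for all $i$, with equality when $u_i>0$. Hence $u^TBu=h^Tu$ and $q(0)=u^TBu$. Lemma 2 with $z=u$ gives $|y|\le q(0)$ for every admissible $y$. For $\tau\ge g_k$ we have $h-\tau\mathbf 1\le0$, so $q(\tau)=0$.

The second statement follows by evaluating the objective of $QP(h-\tau'\mathbf 1)$ at $u(\tau)$.

Finally, if $u_i(\tau)>0$, then $d_i(u(\tau))\le h_i-\tau\le\sigma(\tau)\lambda_i$. This proves the third statement. □

**Lemma 4** *We have $2\int_0^\infty\sigma(\tau)\,d\tau\le\rho(L)$.*

**Proof.** By telescoping, $\sigma\le s_1+\sum_{j\ge2}(s_j-s_{j-1})_+$. The integral of $s_1$ is $1/2$.

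The graph of $s_j$ starts below that of $s_{j-1}$. It crosses it at $\tau=g_{j-1}g_j/(g_{j-1}+g_j)$, at height $1/(g_{j-1}+g_j)$. So the region above $s_{j-1}$ and below $s_j$ is the triangle with this apex and with base $[g_{j-1},g_j]$. Its area is $\frac12(g_j-g_{j-1})/(g_j+g_{j-1})$. Summing over $j$ gives the claim. □

**Theorem 2** *For every $\varepsilon>0$, uncapacitated MFDC has a $(1+\varepsilon)\rho(L)$-approximation algorithm whose running time is polynomial in the input size and $1/\varepsilon$. This ratio is at most $(1+\varepsilon)(1+\frac14\ln\Lambda)$.*

**Proof.** Let $\varepsilon\le1$ be rational. Put $\tau_n=g_1((1+\varepsilon)^n-1)$, and let $N$ be the first index with $\tau_N\ge g_k$. Then $N=O(\varepsilon^{-1}\log(1+\Lambda))$. The algorithm computes the admissible flows $u(\tau_n)/\sigma(\tau_n)$ for $0\le n<N$ and returns the best one. Let $A$ be its value, so that $|u(\tau_n)|\le A\,\sigma(\tau_n)$. By Lemma 3,
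$$\mathrm{OPT}\le q(\tau_0)-q(\tau_N)\le2A\sum_{n=0}^{N-1}(\tau_{n+1}-\tau_n)\,\sigma(\tau_n).$$
The term $n=0$ equals $\varepsilon$, because $\sigma(0)=1/g_1$. For $n\ge1$ we have $\tau_{n+1}-\tau_n=(1+\varepsilon)(\tau_n-\tau_{n-1})$, so the $n$-th term is at most $(1+\varepsilon)\int_{\tau_{n-1}}^{\tau_n}\sigma$. Lemma 4 yields
$$\mathrm{OPT}\le A\big(2\varepsilon+(1+\varepsilon)\rho(L)\big)\le(1+3\varepsilon)\rho(L)\,A.$$

If the square roots are irrational, round them down to a common rational grid so that $\sqrt{\lambda_i}/(1+\varepsilon/m)\le h_i\le\sqrt{\lambda_i}$. Run the algorithm with the bounds $h_i^2$. Its output is admissible for the original bounds. By scaling flows, the rounding divides the optimum by at most $(1+\varepsilon)^2$. Since $\tanh$ is 1-Lipschitz, each term of (1) grows by at most $\varepsilon/m$, and bounds that merge contribute a zero term. The ratio is therefore $(1+O(\varepsilon))\rho(L)$, and it remains to rescale $\varepsilon$. □

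## 3 Approximation algorithms when edges have capacities

We now use (2) as a constraint. Let $Y$ be the set of vectors $y\ge0$ that satisfy the capacity constraints and
$$B-B\,\mathrm{diag}(y_i/\lambda_i)\,B\succeq0,$$
which is (2) in matrix form. Put $\mathrm{SDP}=\max_{y\in Y}|y|$. By Lemma 2, $\mathrm{SDP}\ge\mathrm{OPT}$. We round a point of $Y$ by computing an equilibrium below it.

**Lemma 5** *Given a rational $y\in Y$ and $\varepsilon>0$, one can compute in polynomial time an admissible flow $x$ with $|y|\le\big(1+(1+\varepsilon)\Lambda/4\big)|x|$.*

**Proof.** Choose rationals $b_i>0$ with $\ell_1\lambda_i/(1+\varepsilon)\le b_i^2\le\ell_1\lambda_i$, and let $x$ solve $QP(b,y)$. Write $d_i=d_i(x)$. The capacities are respected because $x\le y$. If $x_i>0$, then $d_i\le b_i\le\lambda_i$. So $x$ is admissible.

If $x_i<y_i$, then $d_i\ge b_i$. Using this, and then (2) with $z=x$, we get
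$$\frac{\ell_1}{1+\varepsilon}\big(|y|-|x|\big)\le\sum_i(y_i-x_i)\frac{d_i^2}{\lambda_i}\le\sum_ix_i\Big(d_i-\frac{d_i^2}{\lambda_i}\Big)\le\sum_ix_i\frac{\lambda_i}{4}\le\frac{\ell_k}{4}|x|.\qquad\square$$

**Theorem 3** *For every $\varepsilon>0$, MFDC with arbitrary capacities has a polynomial $(1+\varepsilon)(1+\Lambda/4)$-approximation algorithm. For a common delay bound, the ratio is $\frac54(1+\varepsilon)$.*

**Proof.** The convex set $Y$ contains the origin and, for each $i$, the flow sending $w_i$ on $P_i$ alone. It lies in the box $\prod_i[0,w_i]$, by the capacity constraints and by (2) applied to unit vectors. It has a polynomial separation algorithm, since Gaussian elimination either certifies the matrix inequality or finds a vector $z$ violating (2).

The ellipsoid method [13] therefore finds a rational point within distance $\delta$ of $Y$ whose value is at least $\mathrm{SDP}-\delta$, in time polynomial in the input size and $\log(1/\delta)$. Subtract $\delta$ from each coordinate and truncate at zero. Since $Y$ is closed under decreasing coordinates within the nonnegative orthant, this gives $y\in Y$ with $|y|\ge\mathrm{SDP}-(m+1)\delta$.

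With $\delta=\varepsilon\max_iw_i/(m+1)$ we obtain $|y|\ge(1-\varepsilon)\mathrm{SDP}$. Apply Lemma 5 and rescale $\varepsilon$. □

**Corollary 1** *For every $\varepsilon>0$, MFDC with arbitrary capacities and $\Lambda>1$ has a polynomial $(2+\varepsilon)\lceil\log_4\Lambda\rceil$-approximation algorithm.*

**Proof.** Split the connections into $\lceil\log_4\Lambda\rceil$ groups, so that bounds within a group differ by a factor of at most 4. The restriction of an optimal flow to a group is admissible. Apply Theorem 3 to each group and keep the best flow. □

## 4 Fully Polynomial Time Approximation Scheme for bounded treewidth

Delete the edges that lie on no path. The *intersection graph* $H$ has the connections as vertices, two of them being adjacent when their paths share an edge. The *incidence graph* $\Gamma$ is the bipartite graph joining connection $i$ to edge $e$ when $e\in P_i$.

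We have $tw(\Gamma)\le tw(H)+1$. Indeed, the connections through an edge $e$ form a clique of $H$, so they lie in one bag of any tree decomposition of $H$. It suffices to attach to that bag a copy of it with $e$ added. In the other direction, $\Gamma$ can be a tree while $H$ has arbitrarily large cliques, as in Proposition 1 below.

As in [6], we discretize the flows and use dynamic programming. We use an additive grid, which avoids any assumption on the $w_i$. We also round the delays, so that the dynamic program can store their partial sums.

Let $0<\varepsilon<1$, $n=m+|E|$, $N=\lceil n/\varepsilon\rceil$ and $\delta=\max_iw_i/N$. Consider the discrete problem
$$(D)\ \begin{cases}\text{Max}&|z|\\ &f_e(z)\le\zeta_e& e\in E\\ &\sum_{e\in P_i}\lfloor N\alpha_e\delta\zeta_e/\lambda_i\rfloor\le N&\text{for all } i\text{ with }z_i>0\\ &z_i\in\{0,\dots,N\}& i\in[m]\\ &\zeta_e\in\{0,\dots,mN\},\quad\delta\zeta_e\le c_e& e\in E.\end{cases}$$

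**Lemma 6** *If $(z,\zeta)$ is optimal for $(D)$, then $\delta z/(1+\varepsilon)$ is admissible and has value at least $\frac{1-\varepsilon}{1+\varepsilon}\mathrm{OPT}$.*

**Proof.** The flow $\delta z$ respects the capacities. Each floor loses less than 1, so $z_i>0$ implies $d_i(\delta z)\le\frac{\lambda_i}{N}(N+|E|)\le(1+\varepsilon)\lambda_i$. This proves admissibility.

Let $x^*$ be an optimal flow. Put $z'_i=\lfloor x_i^*/\delta\rfloor$ and $\zeta'_e=f_e(z')$. Then $z'_i\le N$ because $x^*_i\le w_i$, and $\delta\zeta'_e\le f_e(x^*)$. If $z'_i>0$, then $d_i(x^*)\le\lambda_i$. Hence $(z',\zeta')$ is feasible for $(D)$, and $\delta|z|\ge\delta|z'|\ge\mathrm{OPT}-m\delta\ge(1-\varepsilon)\mathrm{OPT}$. □

**Lemma 7** *Fix $t\ge1$. If $tw(\Gamma)\le t$, then $(D)$ can be solved with $(n/\varepsilon)^{O(t)}$ arithmetic operations.*

**Proof.** Each vertex of $\Gamma$ has a value, $z_i$ or $\zeta_e$, in the domain given by the last two lines of $(D)$. Say that the edge $\{i,e\}$ of $\Gamma$ *charges* $z_i$ to $e$. It charges $\lfloor N\alpha_e\delta\zeta_e/\lambda_i\rfloor$ to $i$ if $z_i>0$, and 0 otherwise. The constraints of $(D)$ say that the total charge of each vertex is within its *budget*, which is $\zeta_e$ for $e$ and $N$ for $i$.

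Compute in polynomial time a nice tree decomposition of $\Gamma$ of width at most $t$ with $O(tn)$ nodes [5], [8, Chapter 7]. Its root and leaves have empty bags. Each inner node introduces a vertex, introduces an edge between two vertices of its bag, forgets a vertex, or joins two children with equal bags. Every edge is introduced exactly once.

A *state* of a node gives each vertex of the bag a value and a counter in $\{0,\dots,mN\}$. Consider the assignments of values to the vertices appearing in the subtree of the node such that:

- the vertices of the bag have the values given by the state;
- each counter is the charge received through the edges introduced in the subtree;
- every forgotten vertex is within its budget.

The table entry of the state is the largest sum of $z_i$ over forgotten connections in such an assignment, or $-\infty$ if there is none. A leaf has the single entry 0. The other tables are obtained as follows, keeping the best candidate for each state and discarding counters above $mN$.

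1. *Introducing a vertex.* Give it any value in its domain and the counter 0.
2. *Introducing an edge.* Add its two charges to the counters of its ends.
3. *Forgetting a vertex.* All its edges have been introduced. Keep only the states in which its counter is within its budget, and add $z_i$ to the entry if the vertex is a connection $i$.
4. *Joining.* Combine pairs of states with the same values, adding their counters and their entries.

The first three rules follow from the definition. The fourth is correct because the two subtrees share only the vertices of the bag and introduce disjoint sets of edges. By induction, the root entry is the optimum of $(D)$, and a solution is recovered by backtracking. Each table has at most $(mN+1)^{2(t+1)}$ entries, which gives the time bound. □

Lemmas 6 and 7 together give the following result.

**Theorem 4** *For every fixed $t$, MFDC with arbitrary capacities and delay bounds has an FPTAS on the instances with $tw(\Gamma)\le t$. In particular, it has an FPTAS whenever $tw(H)$ is bounded.*

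## 5 Hardness results

This section shows that the constants of Sections 2 and 3 are the right ones, the latter for $\Lambda\le 2$.

**Theorem 5** *It is NP-hard to approximate OPT within a constant factor $r\ge1$ in each of the following cases.*

1. *The instances are uncapacitated, their bounds belong to a fixed finite set $L$ of positive rationals, and $r<\rho(L)$.*
2. *The instances have capacities, their bounds belong to $\{1,\Lambda\}$ for a fixed rational $\Lambda\in[1,2]$, and $r<1+\Lambda/4$.*

Both cases come from one reduction, which starts from an object of constant size.

**Definition 1** *A **template** $T$ has classes $i\in[k]$, with bounds $\lambda_i>0$ and caps $c_i\in(0,\infty]$, a finite set $F$ with coefficients $\alpha_e\ge0$ for $e\in F$, and weights $\omega_{ie}\ge0$. All finite data are rational. Put $M_{ij}=\sum_{e\in F}\alpha_e\omega_{ie}\omega_{je}$ and assume $M_{ii}>0$. Let $\mathrm{opt}(T)$ be the maximum of $|x|$ over the vectors $0\le x\le c$ such that $(Mx)_i\le\lambda_i$ whenever $x_i>0$.*

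*A vector $0\le y\le c$ is a **shared flow** if there are real numbers $p_{ie}\ge0$, positive exactly when $\omega_{ie}>0$, such that*
$$\sum_ip_{ie}\le1\quad(e\in F),\qquad y_i\sum_{e:\,\omega_{ie}>0}\frac{\alpha_e\omega_{ie}^2}{p_{ie}}\le\lambda_i\quad(i\in[k]).\tag{3}$$

The number $p_{ie}$ is the width of the private channel of class $i$ on $e$, as in Section 1.2.

**Lemma 8** *Let $y$ be a shared flow of a template $T$, and let $1\le r<|y|/\mathrm{opt}(T)$. It is NP-hard to approximate OPT within $r$ on instances whose bounds are those of $T$. If all caps are infinite, this holds for uncapacitated instances.*

We reduce from Label Cover. An instance is a bipartite graph with sides $U$ and $V$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge $uv$. All vertices of $U$ have degree $\Delta$, and all vertices of $V$ have degree $\Delta'$. A labeling $\varphi$ maps $U$ to $\Sigma$ and $V$ to $\Sigma'$, and it satisfies $uv$ if $\pi_{uv}(\varphi(u))=\varphi(v)$.

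We use the following consequence of the PCP and parallel repetition theorems [1, 19]; see [11] for regularity. For every $\eta>0$ there are fixed alphabets for which it is NP-hard to distinguish *yes-instances*, where some labeling satisfies all edges, from *no-instances*, where every labeling satisfies at most a fraction $\eta$ of the edges.

Below, $\mathbb E$ denotes a uniform average and $v\sim u$ means that $v$ is a neighbor of $u$. We need a sampling property, which we obtain by a simple form of the composition used by Moshkovitz [16].

**Lemma 9** *For every $\eta>0$, the hardness statement above remains true for instances in which every function $g:V\to[0,1]$ satisfies*
$$\mathbb E_u\big|\,\mathbb E_{v\sim u}\,g(v)-\mathbb E_v\,g(v)\big|\le\eta.\tag{4}$$

**Proof.** Let $D=\lceil\eta^{-2}\rceil$. Replace $U$ by $U^D$, $\Sigma$ by $\Sigma^D$, and $V$ by $[D]\times V$. Join $(u_1,\dots,u_D)$ to $(j,v)$ when $u_j\sim v$, with the map $(a_1,\dots,a_D)\mapsto\pi_{u_jv}(a_j)$. The new graph is regular on each side, and yes-instances remain yes-instances.

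Fixing $j$ and all coordinates other than $u_j$ gives a copy of the old instance. These copies partition the new edges, so no-instances remain no-instances.

For a uniform tuple, the average of $g$ over its neighbors is $\frac1D\sum_j\mathbb E_{v\sim u_j}g(j,v)$. This is an average of $D$ independent variables in $[0,1]$. Its mean is the global average of $g$, and its standard deviation is at most $D^{-1/2}\le\eta$. □

**Proof of Lemma 8.** We build a network in which connections with consistent labels use private channels, while connections with inconsistent labels interact through the matrix $M$.

*Constants.* Decreasing $y$ and the positive $p_{ie}$ slightly, we may assume that they are rational and that the second inequality in (3) is strict for all $i$. Fix $\delta>0$ with $|y|>r\,(\mathrm{opt}(T)+k\delta)$. Let $\kappa$ be the minimum of $p_{ie}/\omega_{ie}$ over the pairs with $\omega_{ie}>0$. Choose a rational $\theta>0$ and a positive integer $R$ such that
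$$\theta y_i+y_i\sum_{e:\,\omega_{ie}>0}\alpha_e\Big(\frac{\omega_{ie}^2}{p_{ie}}+\frac{\omega_{ie}}{\kappa R}\Big)\le\lambda_i\qquad(i\in[k]).\tag{5}$$
Put $K=\max_i\lambda_i/\theta$ and $\eta=\delta^2/(2kK^2)$. Take a Label Cover instance as in Lemma 9 for this $\eta$.

*Random sets.* For $e\in F$, define a random subset $S_e$ of $\Omega=[k]\times\Sigma'\times[R]$. Each label $b\in\Sigma'$ independently draws an owner. The owner is $i$ with probability $p_{ie}$, and there is none with the remaining probability. If $i$ owns $b$, then each triple $(i,b,s)$ with $s\in[R]$ enters $S_e$ independently with probability $\kappa\omega_{ie}/p_{ie}$. No other triple enters. With the convention $0/0=0$,
$$\Pr\big[(i,b,s),(j,b',s')\in S_e\big]=\begin{cases}\kappa^2\omega_{ie}\omega_{je}&b\ne b',\\ 0&b=b',\ i\ne j,\\ \kappa^2\omega_{ie}^2/p_{ie}&b=b',\ i=j,\ s\ne s',\\ \kappa\,\omega_{ie}&b=b',\ i=j,\ s=s'.\end{cases}\tag{6}$$

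*The network.* For each $(i,u,a,s)\in[k]\times U\times\Sigma\times[R]$ there is a connection of class $i$, with bound $\lambda_i$. We create three types of pairwise vertex-disjoint edges. Only the first type can have finite capacity.

1. For each $i$, an edge with coefficient 0 and capacity $c_i$, crossed by all connections of class $i$.
2. For each $(i,u)$, an edge with coefficient $\theta|U|$, crossed by all connections $(i,u,\cdot,\cdot)$.
3. For each $e\in F$, $v\in V$ and $S\subseteq\Omega$, an edge with coefficient $\alpha_e\Pr[S_e=S]\,|U|/(\kappa^2\Delta\Delta')$. It is crossed by $(i,u,a,s)$ exactly when $u\sim v$ and $(i,\pi_{uv}(a),s)\in S$.

The edges of each connection are linked into a simple path by private two-edge segments of coefficient 0 and infinite capacity. Since $\Omega$ has constant size, the construction is deterministic and takes polynomial time.

Under a flow $x$, the total delay of $(i,u,a,s)$ on the edges of type 3 is
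$$\frac{|U|}{\kappa^2}\ \mathbb E_{v\sim u}\,\mathbb E_{u'\sim v}\sum_{j,a',s'}x_{j,u',a',s'}\sum_{e\in F}\alpha_e\Pr\big[(i,\pi_{uv}(a),s),(j,\pi_{u'v}(a'),s')\in S_e\big].\tag{7}$$

*Yes-instances.* Let $\varphi$ satisfy all edges. Send $y_i/(|U|R)$ on each connection $(i,u,\varphi(u),s)$, and nothing on the others. Class $i$ carries $y_i\le c_i$ in total, so the capacities are respected.

Consider a used connection of class $i$. Its edge of type 2 has delay $\theta y_i$. In every term of (7) with positive flow, both projected labels equal $\varphi(v)$. By (6), the quantity (7) equals
$$\frac{y_i}{\kappa^2R}\sum_{e:\,\omega_{ie}>0}\alpha_e\Big((R-1)\frac{\kappa^2\omega_{ie}^2}{p_{ie}}+\kappa\,\omega_{ie}\Big).$$
By (5) the flow is admissible. Hence $\mathrm{OPT}\ge|y|$.

*No-instances.* Let $x$ be admissible, and let $\bar x_i$ be the total flow of class $i$. Define
$$X_{i,u}(a)=|U|\sum_sx_{i,u,a,s},\qquad\mu_{j,v}(b)=\mathbb E_{u\sim v}\sum_{a:\,\pi_{uv}(a)=b}X_{j,u}(a),\qquad\mu_{j,v}=\sum_b\mu_{j,v}(b).$$
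The edge $(i,u)$ of type 2 has delay $\theta\sum_aX_{i,u}(a)$. If this is positive, a used connection crosses the edge. Hence $\sum_aX_{i,u}(a)\le K$, and so $\mu_{j,v}\le K$. By regularity,
$$\mathbb E_u\sum_aX_{j,u}(a)=\mathbb E_v\,\mu_{j,v}=\bar x_j.$$
Keep in (7) only the terms whose two projected labels differ. By (6), whenever $X_{i,u}(a)>0$,
$$\sum_jM_{ij}\ \mathbb E_{v\sim u}\big[\mu_{j,v}-\mu_{j,v}(\pi_{uv}(a))\big]\le\lambda_i.\tag{8}$$

We next show that the averages in (8) are typically close to $\bar x_j$. Put
$$\mathrm{err}(u,a)=\sum_j\Big(\big|\mathbb E_{v\sim u}\,\mu_{j,v}-\bar x_j\big|+\mathbb E_{v\sim u}\,\mu_{j,v}(\pi_{uv}(a))\Big).$$
Fix $i$ and $j$. Applying (4) to $g(v)=\mu_{j,v}/K$ gives
$$\mathbb E_u\sum_aX_{i,u}(a)\,\big|\mathbb E_{v\sim u}\,\mu_{j,v}-\bar x_j\big|\le K^2\eta.$$
Now label all vertices independently, giving $u$ the label $a$ with probability at least $X_{i,u}(a)/K$, and $v$ the label $b$ with probability at least $\mu_{j,v}(b)/K$. The expected fraction of satisfied edges is at most $\eta$, so
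$$\mathbb E_u\sum_aX_{i,u}(a)\ \mathbb E_{v\sim u}\,\mu_{j,v}(\pi_{uv}(a))\le K^2\eta.$$
Summing both bounds over $j$ yields
$$\mathbb E_u\sum_aX_{i,u}(a)\,\mathrm{err}(u,a)\le2kK^2\eta=\delta^2.\tag{9}$$

Let $x'_j=(\bar x_j-\delta)_+$, and suppose $x'_i>0$. The weights in (9) have total $\bar x_i>\delta$. So some pair $(u,a)$ has $X_{i,u}(a)>0$ and $\mathrm{err}(u,a)\le\delta$. For this pair, the $j$-th average in (8) is nonnegative and at least $\bar x_j-\delta$, hence at least $x'_j$. Therefore $(Mx')_i\le\lambda_i$.

The edges of type 1 ensure $x'\le c$. Thus $|x'|\le\mathrm{opt}(T)$, and $|x|\le\mathrm{opt}(T)+k\delta<|y|/r$. An approximation within $r$ therefore distinguishes yes-instances from no-instances. □

The zero coefficients are only a convenience. Raising them to $\varepsilon\ell_1/(|E|\sum_iw_i)$ adds at most $\varepsilon\ell_1$ to each path delay of an admissible flow. This changes OPT by a factor of at most $1+\varepsilon$.

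**Proof of Theorem 5.** For the first case, take the nested instance of $L$ as the template. The caps are infinite, and $\omega_{ie}$ is 1 for $e\le i$ and 0 otherwise. By Section 1.2, $\mathrm{opt}(T)=1$.

Let $g_i=\sqrt{\ell_i}$ and $g_0=0$. Put $\psi_i=1/(g_i+g_{i-1})$ for $i\in[k]$, and $\psi_{k+1}=0$. This sequence is strictly decreasing. Define
$$y_i=g_i(\psi_i-\psi_{i+1}),\qquad p_{ie}=\frac{\psi_i-\psi_{i+1}}{\psi_e}\quad(e\le i).$$
Then $\sum_{i\ge e}p_{ie}=1$. Since $\alpha_e\psi_e=g_e-g_{e-1}$,
$$y_i\sum_{e\le i}\frac{\alpha_e}{p_{ie}}=g_i\sum_{e\le i}(g_e-g_{e-1})=\ell_i.$$
So $y$ is a shared flow. Summation by parts gives $|y|=\sum_i(g_i-g_{i-1})\psi_i=\rho(L)$, and Lemma 8 applies.

For the second case, take two classes with bounds $(\Lambda,1)$ and caps $(1,\infty)$. Let $F$ have a single element, with coefficient $1/(2\Lambda)$ and weights $(\Lambda,2)$. Then $M_{11}=\Lambda/2$, $M_{12}=1$ and $M_{22}=2/\Lambda\ge1$.

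If $x_2>0$, then $|x|\le(Mx)_2\le1$. Otherwise $|x|\le c_1=1$. As $(1,0)$ is feasible, $\mathrm{opt}(T)=1$. With both widths equal to $1/2$, the vector $y=(1,\Lambda/4)$ satisfies (3). Lemma 8 applies again. □

Theorems 2, 3 and 5, with the observation following (1), give the thresholds announced in the abstract.

**Corollary 2** *Assume P ≠ NP. For each fixed $\Lambda\ge1$, the infimum of the ratios achievable in polynomial time on uncapacitated instances whose bounds differ by a factor of at most $\Lambda$ is $1+\frac14\ln\Lambda$. With capacities and a common bound, this infimum is $5/4$. With unrestricted bounds, MFDC is not in APX, even without capacities.*

With capacities and $\Lambda>2$ we have no closed formula. However, the relaxation of Section 3 remains optimal for estimating the value of OPT. Let $\gamma(\Lambda)$ be the supremum of $\mathrm{SDP}/\mathrm{OPT}$ over the instances whose bounds differ by a factor of at most $\Lambda$.

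**Corollary 3** *Fix $\Lambda\ge1$ and $\varepsilon>0$. On these instances, the number OPT can be estimated within a factor $(1+\varepsilon)\gamma(\Lambda)$ in polynomial time. Estimating it within any constant factor $r$ with $1\le r<\gamma(\Lambda)$ is NP-hard.*

**Proof.** The first claim follows by approximating SDP as in Theorem 3.

For the second, fix an instance and a rational $y\in Y$ with $|y|>r\cdot\mathrm{OPT}$. Delete the connections with $y_i=0$. View the rest as a template $T$ with caps $y_i$, where $\omega_{ie}$ is 1 if $e\in P_i$ and 0 otherwise. Every $x\le y$ respects the capacities, so $\mathrm{opt}(T)\le\mathrm{OPT}$.

Let $D=\mathrm{diag}(y_i/\lambda_i)$. The matrix $DB$ is similar to $D^{1/2}BD^{1/2}$, so its eigenvalues are real and nonnegative. If $DBz=\nu z$ with $z\ne0$ and $\nu>0$, then $z^TBz>0$, and (2) gives $\nu\le1$.

Hence, for $0<s<1$, the series $z=\sum_{n\ge0}(sDB)^n\mathbf 1$ converges to a positive vector with $sDBz\le z$. The widths $p_{ie}=z_i/f_e(z)$ for $e\in P_i$ satisfy $\sum_ip_{ie}\le1$ and
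$$sy_i\sum_{e\in P_i}\frac{\alpha_e}{p_{ie}}=\frac{sy_i\,d_i(z)}{z_i}\le\lambda_i.$$
So $sy$ is a shared flow. Apply Lemma 8 with $s$ close to 1. □

We end with a short reduction from Partition [12], the problem also used in [4] and [6]. It shows that Theorem 4 cannot be made exact unless P = NP.

**Proposition 1** *MFDC with capacities and individual bounds is NP-hard even when $G$ is a star and $\Gamma$ is a tree.*

**Proof.** Let $a_1,\dots,a_n$ be positive integers with sum $2A$. Take a star with edges $e_0,\dots,e_n$, all of coefficient 1. The capacity of $e_0$ is $2A$, and that of $e_i$ is $2a_i$ for $i\ge1$. For each $i\ge1$ there are two connections. The first uses $e_i$ and $e_0$, carries $x_i$, and has bound $2a_i+2A$, which the capacities already enforce. The second uses only $e_i$, carries $x_i'$, and has bound $a_i$.

Given $x_i\in[0,2a_i]$, the largest possible value of $x_i+x'_i$ is $\max\{a_i,x_i\}$. This is at most $a_i+x_i/2$, with equality exactly when $x_i\in\{0,2a_i\}$. Since $\sum_ix_i\le2A$, we get $\mathrm{OPT}\le3A$, with equality if and only if some subset of the $a_i$ has sum $A$. □

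## 6 Future works

Several questions remain open.

- What is $\gamma(\Lambda)$ for $\Lambda>2$? Can a flow attaining this ratio, and not only an estimate of the optimum, be computed in polynomial time?
- The networks built in Lemma 8 have no particular topology. With capacities and individual bounds, is there a PTAS when $G$ is a path or a tree and $tw(\Gamma)$ is unbounded?
- What are the thresholds when each link also has a constant propagation delay? Our proofs in Sections 2 and 3 rely on proportionality.
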